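# Column-by-Column CASNMF Converges for Almost Every Symmetrical Matrix, but Not for All

Claude

*Autonomous unpublished manuscript*

## Abstract

CASNMF is a coordinate descent algorithm proposed by Tian et al. for symmetric nonnegative matrix factorization (SYM-NMF). Its convergence theorem yields a stationary point only under the assumption that the iterates converge. This paper determines how far that assumption can be removed. For every symmetric matrix and every nonnegative initial value, we prove that all limit points are stationary and that the objective approaches its limit at the rate $O(1/t)$. When the entries are updated column by column, the whole sequence converges from every initial value for all matrices outside a proper algebraic set, even if columns of the factor tend to zero. For these matrices the convergence is linear if no column tends to zero. Finally, we construct a positive $6\times6$ matrix for which the column-by-column iterates with three columns wind around a circle forever, from an open set of initial values. The objective gap in this example has exact order $1/t$. Hence the rate is sharp and the exceptional set cannot be omitted.

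*Keywords:* Symmetrical nonnegative matrix factorization (SYM-NMF), CASNMF, convergence rate, Karush–Kuhn–Tucker (KKT) optimality condition, stationary point, Łojasiewicz inequality

## 1. Introduction

Similarities between data points and links between network nodes are naturally stored in symmetric matrices. SYM-NMF extracts clusters from such a matrix by approximating it with a sum of nonnegative rank-one terms [2, 3]. Given a symmetric $A\in\mathbb R^{n\times n}$ and a positive integer $r$, the problem is

$$\min_{U\in\mathbb R^{n\times r},\ U\ge0} f(U)=\tfrac12\|A-UU^T\|^2, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm.

Tian, Luo, Wang, Zheng and Wu [1] proposed CASNMF for problem (1). It accepts indefinite matrices and zero initial entries. They proved that the objective is non-increasing, that the iterates are bounded, and that the limit is stationary *if the iterates converge* [1, Theorems 2–4]. These results do not show that the iterates converge or that any limit point is stationary, and they give no rate.

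Convergence of the whole sequence has since been proved for other SYM-NMF algorithms [7, 8, 9]. Those proofs do not apply to CASNMF, whose step sizes degenerate when a column of $U$ becomes small. We show that this degeneracy can destroy convergence, but that for column-by-column updates it does so only on a null set of matrices.

Section 2 recalls the KKT conditions and the existing convergence results. Section 3 states CASNMF and proves the new convergence theorems. Section 4 constructs the example showing their sharpness, and Section 5 concludes. The contributions, all for the unmodified update rule, are as follows.

1. For every $A$, $r$ and initial value, all limit points are stationary. The objective is within $O(1/t)$ of its limit, and the best KKT residual is $O(t^{-1/2})$ (Theorem 3).
2. For $A$ outside a proper algebraic set, column-by-column CASNMF converges from every initial value (Theorem 4).
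3. For every $A$, CASNMF converges if some limit point has no zero column. In that case the rate is linear for $A$ outside the same algebraic set (Theorem 5).
4. Both rates in item 1 are sharp, and item 2 fails for some positive matrix with $r=3$ (Theorem 6).

## 2. KKT optimality conditions and existing convergence results for SYM-NMF

Let $u_k$ be the $k$-th column of $U$, and put

$$R(U)=UU^T-A,\qquad G(U)=R(U)U=\tfrac12\nabla f(U).$$

A matrix $U$ is stationary for (1) if it satisfies the KKT conditions

$$u_{ik}\ge0,\qquad G_{ik}(U)\ge0,\qquad u_{ik}G_{ik}(U)=0,\qquad\forall i,k. \tag{2}$$

We measure their violation by

$$\operatorname{res}(U)=\|\min(U,G(U))\|,\qquad \Gamma(U)=\sum_{i,k}|u_{ik}G_{ik}(U)|, \tag{3}$$

where the minimum is entrywise. Conditions (2) are equivalent to $\operatorname{res}(U)=0$, and they imply $\Gamma(U)=0$.

The algorithms closest to CASNMF also update one entry at a time. Vandaele et al. [4] minimize exactly in each entry. Their theorem, like that of [1], assumes that the iterates converge. Shi et al. [5] minimize convex quartic upper bounds and prove that all limit points are stationary. Neither result gives convergence of the whole sequence.

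A second family replaces $UU^T$ by $UV^T$ and couples the two factors. Lu et al. [6] proved convergence to the set of KKT points at a sublinear rate. Zhu et al. [7] and Li et al. [8] proved convergence of the whole sequence, at least sublinearly, for a sufficiently large penalty on $U-V$. Yang et al. [9] extended this approach to more general models, with rates depending on a Kurdyka–Łojasiewicz exponent. Linear rates for generic data were obtained by Hu and Ye [12] for least squares over smooth varieties.

The proofs in [7, 8, 9] follow the Łojasiewicz method [10, 11]. This method requires the decrease of the objective to control the squared step, and the step to control the gradient. CASNMF does not have these properties near a zero column. We therefore work with $\Gamma$ in place of the gradient norm, and with the terms $u_ku_k^T$ in place of the columns.

## 3. CASNMF and its convergence

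### 3.1. The update algorithm

As in the descent proof of [1], the entries are updated one at a time, using the current values of all other entries. A *sweep* updates each entry once.

**Algorithm 1.** *CASNMF [1]*

1) Choose $U^1\ge0$.

2) For $t=1,2,\dots$, stop if $U^t$ is stationary. Otherwise obtain $U^{t+1}$ by one sweep of the following update. For the entry $(i,k)$, let

$$u=u_{ik},\qquad c=\|u_k\|^2,\qquad g=G_{ik}(U),\qquad p=R_{ii}(U).$$

If $c=0$, set $u^+=\sqrt{\max(0,-p)}$. If $c>0$, set

$$d=\frac{|g|}{c},\qquad D=\max\Big(0,\ p+u^2+2ud+\frac{d^2}2\Big),\qquad u^+=\max\Big(0,\ u-\frac g{c+D}\Big). \tag{4}$$

These are formulas (14)–(19) of [1], with $d$ read as $0$ at a zero column.

The order within a sweep is not specified in [1]. Theorems 3 and 5 allow any order, which may change between sweeps. Theorems 4 and 6 use the *column-by-column* order $(1,1),\dots,(n,1),(1,2),\dots,(n,r)$. If the algorithm stops there is nothing to prove, so we consider infinite sequences.

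### 3.2. Proof of convergence

In this section, $C$ and the constants in $O(\cdot)$ may depend on $A$, $r$ and the sequence, but not on $t$.

**Lemma 1.** *Consider an update with step $s=u^+-u$ that decreases $f$ by $\delta$, and let $m=|\min(u,g)|$. Then $gs\le0$ and $\delta\ge cs^2$, and $\delta>0$ unless $s=0$. The iterates are bounded, and*

$$\min(m,c)+m^2+u|g|\le C\sqrt\delta. \tag{5}$$

PROOF. If $c=0$, then $u=g=m=0$, and (A.1) in Appendix A gives $\delta=s^4/2$. If $c>0$, then $gs\le0$ and $|s|\le |g|/(c+D)\le d$. The local auxiliary function argument of [1], applied to (A.1), gives

$$\delta\ge2|g||s|-(c+D)s^2\ge|g||s|\ge(c+D)s^2.$$

Thus $f$ is non-increasing. The iterates are bounded because $\|U\|^2\le\sqrt r\,\|UU^T\|$.

Let $c>0$. If $u^+=0$, then $g\ge0$ and $\delta\ge gu\ge m^2$. If $u^+>0$, we use $c+D\le C(1+g^2/c^2)$ to obtain

$$\delta\ge\frac{g^2}{c+D}\ge\frac{\min(g^2,c^2)}{2C}.$$

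Since $m\le|g|$, both cases give $\min(m,c)\le C\sqrt\delta$.

Finally, $u\le\sqrt c$ and $|g|\le C\sqrt c$, so $m^2$ and $u|g|$ are at most $Cc$. By boundedness they are also at most $Cm$. This proves (5). ∎

Let $f_\infty=\lim f(U^t)$, and define

$$F_t=f(U^t)-f_\infty,\qquad \varepsilon_t=\sqrt{F_t-F_{t+1}},\qquad \ell_t=\|U^{t+1}-U^t\|,\qquad z_t=\varepsilon_t+\ell_t^2.$$

An update in sweep $t$ changes $Z_k=u_ku_k^T$ by at most $2\sqrt c\,|s|+s^2\le2z_t$. On bounded sets, $u_{ik}G_{ik}=(RZ_k)_{ii}$ is Lipschitz in $(Z_1,\dots,Z_r)$, and $\min(u_{ik},G_{ik})$ is Lipschitz in $U$. Hence (5) gives

$$\Gamma(U^t)\le Cz_t,\qquad \operatorname{res}(U^t)\le C\sqrt{z_t}. \tag{6}$$

When $c$ is small, the bound $\delta\ge cs^2$ permits a long step with almost no decrease. The next lemma controls such steps through the following sweeps.

**Lemma 2.** *For every $t$,*

$$\text{(a)}\quad \ell_t^4\le C\sqrt{F_t-F_{t+2}},\qquad\qquad \text{(b)}\quad\min_{t\le\tau\le t+r}z_\tau\le C\sqrt{F_t-F_{t+r+1}}.$$

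PROOF. (a) Let $\varepsilon=\sqrt{F_t-F_{t+2}}$. Every update in sweeps $t$ and $t+1$ satisfies $\sqrt c\,|s|\le\varepsilon$. Suppose that the step $s\ne0$ at $(i,k)$ in sweep $t$ satisfies $\varepsilon\le\kappa s^4$. We show that this is impossible for a sufficiently small constant $\kappa$.

Before the update, $u\le\sqrt c\le\kappa|s|^3<|s|$, so $s>0$. By (A.1) and $gs\le0$,

$$p\ge-s^2/2-2us-2c-\varepsilon^2/s^2.$$

The new value of $R_{ii}$ is therefore $p+2us+s^2\ge s^2/2-O(\kappa s^2)$.

Until $(i,k)$ is updated again, $u_{ik}\ge s$. Each step in column $k$ during this time is at most $\varepsilon/s$, so the other entries of that column remain $O(\kappa s^3)$. Each of the fewer than $2nr$ intervening updates lowers $R_{ii}$ by at most $2\varepsilon=O(\kappa s^2)$. At the next update of $(i,k)$ we thus have

$$g=R_{ii}u_{ik}+\sum_{j\ne i}R_{ij}u_{jk}\ge s^3/2-O(\kappa s^3)\ge s^3/4.$$

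Now (5) gives $s^4/4\le C\varepsilon\le C\kappa s^4$, which is false for small $\kappa$.

(b) Let $\varepsilon=\sqrt{F_t-F_{t+r+1}}$, which we may assume positive, and let $K=2n(r+1)+1$. Call a step in sweeps $t,\dots,t+r$ a *jump* if $s^2>K\varepsilon$.

Before a jump, $c\le\varepsilon^2/s^2<\varepsilon/K$. Hence $s>0$, and afterwards $c>K\varepsilon$. Each later update of that column lowers $c$ by at most $2\varepsilon$, so $c>\varepsilon$ for the rest of these sweeps. Each column therefore jumps at most once. One of the $r+1$ sweeps has no jump, and for that sweep $z_\tau\le(1+nrK)\varepsilon$. ∎

**Theorem 3.** *For every symmetric $A$, every $r$ and every $U^1\ge0$, the set $\Omega$ of limit points of CASNMF is nonempty, compact and connected, and consists of stationary points. Moreover,*

$$f(U^t)-f_\infty=O(1/t),\qquad \min_{\tau\le t}\operatorname{res}(U^\tau)=O(t^{-1/2}), \tag{7}$$

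$$\ell_t=O(t^{-1/8}),\qquad z_t=O(t^{-1/4}),\qquad \sum_{\tau=t}^{2t}z_\tau=O(1). \tag{8}$$

PROOF. Lemma 2(a) gives $\ell_t\to0$. Since the sequence is bounded, $\Omega$ is nonempty, compact and connected. Also $z_t\to0$, so by (6) every point of $\Omega$ is stationary.

We have $f=f_\infty$ on $\Omega$. Inequality (B.1) in Appendix B and compactness give $F_t\le C\,\Gamma(U^t)\le Cz_t$ for large $t$. By Lemma 2(b), the numbers $a_j=F_{j(r+1)}$ satisfy

$$a_{j+1}^2\le C(a_j-a_{j+1})$$

for large $j$. We may assume that they are positive. If $a_{j+1}\ge a_j/2$, then $1/a_{j+1}-1/a_j\ge1/(2C)$. Otherwise this difference is at least $1/a_1$. Hence $F_t=O(1/t)$.

It follows that some block of $r+1$ consecutive sweeps in $[t/2,t]$ decreases $f$ by $O(t^{-2})$. Lemma 2(b) and (6) give the second bound in (7).

The first two bounds in (8) follow from Lemma 2(a). The Cauchy–Schwarz inequality gives

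$$\sum_{\tau=t}^{2t}\varepsilon_\tau\le\sqrt{(t+1)F_t}=O(1).$$

An update in sweep $\tau$ changes $\|U\|^2$ by $2us+s^2$, where $u|s|\le\varepsilon_\tau$. Therefore

$$\sum_{\tau=t}^{2t}\ell_\tau^2\le\|U^{2t+1}\|^2+2nr\sum_{\tau=t}^{2t}\varepsilon_\tau=O(1).\qquad∎$$

The last bound in (8) allows a fixed amount of movement in every interval $[t,2t]$, and Section 4 shows that such movement occurs. To exclude it for almost all data we use the set $\mathcal E=\mathcal E_{n,r}$ of Appendix B. It is the zero set of a nonzero polynomial on the symmetric matrices, so it is closed and has measure zero.

**Theorem 4.** *Let $A\notin\mathcal E$. For every $U^1\ge0$, the sequence produced by column-by-column CASNMF converges to a stationary point.*

PROOF. By (B.2), the map $U\mapsto UU^T$ is locally constant on $\Omega$. Since $\Omega$ is connected, it takes a single value $X^*$ there. Put $R^*=X^*-A$ and $Y^\tau=U^\tau(U^\tau)^T-X^*$. By compactness, (B.2) and (6), for large $\tau$,

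$$\|Y^\tau\|\le Cz_\tau,\qquad G(U^\tau)=R^*U^\tau+Y^\tau U^\tau. \tag{9}$$

It remains to exclude drift among the factorizations of $X^*$. Let $b=30^{-(2nr+1)}/8$. We show that, for large $t$, the set $\{U^\tau:t\le\tau\le2t\}$ has diameter at most $2t^{-2b}$. These bounds are summable over $t=2^j$, so the sequence converges. Its limit is stationary by Theorem 3.

*Step 1: choice of a scale.* For $0\le j\le2nr+1$, let $\eta_j=t^{-30^jb}$. Let $n_j$ be the maximum, over $\tau\in[t,2t]$, of the number of entries of the pair $(U^\tau,R^*U^\tau)$ with modulus at least $\eta_j$. The integers $n_j$ are non-decreasing and lie in $[0,2nr]$, so $n_j=n_{j+1}$ for some $j$.

Put $\eta=\eta_j$. Then $\eta\le t^{-b}$ and $\eta^{30}\ge t^{-1/8}$. By Theorem 3, for $t-1\le\tau\le2t$,

$$\ell_\tau=O(\eta^{30}),\qquad z_\tau=O(\eta^{60}),\qquad\varepsilon_\tau=O(\eta^{120}). \tag{10}$$

Let $\tau_0$ attain $n_j$. Let $S$ and $P$ be the sets of positions where $U^{\tau_0}$ and $R^*U^{\tau_0}$, respectively, have modulus at least $\eta$. Let $T\subseteq[t,2t]$ be the largest integer interval containing $\tau_0$ on which $\|U^\tau-U^{\tau_0}\|\le\eta^2$.

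For $\tau\in T$, the selected entries still have modulus at least $\eta/2$. Since $n_{j+1}=n_j$, it follows that

$$U^\tau_{ik}<\eta^{30}\ \text{ off }S,\qquad |(R^*U^\tau)_{ik}|<\eta^{30}\ \text{ off }P. \tag{11}$$

Call a column *large* if it meets $S$, and *small* otherwise. By (11), every column meeting $P$ is large.

*Step 2: updates on $S$ and $P$.* Let $\tau\in T$. During sweeps $\tau-1$ and $\tau$, large columns have $c\ge\eta^2/9$. By (5) and (10), their updates have $m=O(\eta^{120})$.

At a position in $P$, (9) and (10) give $|g|\ge\eta/3$. Hence $g>0$ and $u=O(\eta^{120})$. Since $d\le C/\sqrt c$, we have $c+D=O(\eta^{-2})$, and so $g/(c+D)>u$. Sweep $\tau-1$ therefore sets this entry to zero. Thus

$$U^\tau=0\ \text{ on }P\quad(\tau\in T),\qquad S\cap P=\emptyset. \tag{12}$$

At a position in $S$, we have $u\ge\eta/3$. Hence $g=O(\eta^{120})$, $d=O(\eta^{118})$ and $(c+D)s=-g$.

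*Step 3: summation over a short interval.* By (8) and (10), $T$ can be cut into $O(\eta^{-11})$ consecutive intervals $[\tau_1,\tau_2]$ with

$$\sum_{\tau_1\le\tau<\tau_2}z_\tau\le\eta^{11}. \tag{13}$$

Consider any interval in $T$ satisfying (13), and put $\bar U=U^{\tau_1}$ and $\Delta=U^{\tau_2}-U^{\tau_1}$. Steps in large columns are $O(z_\tau/\eta)$, and small columns have norm $O(\eta^{30})$. So all matrices visited in this interval are within $O(\eta^{10})$ of $\bar U$.

List the entries of the large columns in update order. Let $H$ be the Hessian of $f/2$ at $\bar U$ in these entries. Let $M$ be the lower triangular matrix that agrees with $H$ below the diagonal and has diagonal entries

$$M_{aa}=c+\max(0,p+u^2), \tag{14}$$

evaluated at $\bar U$. By (A.1), $H_{aa}=c+p+u^2\le M_{aa}$.

Let $s^\tau$ be the vector of steps in the large columns in sweep $\tau$, and let $a=(i,k)\in S$. When $a$ is updated, $c+D=M_{aa}+O(\eta^{10})$. The value $g$ differs from $G_a(U^\tau)$ by two kinds of terms.

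- An earlier entry $a'$ of a large column contributes $(H_{aa'}+O(\eta^{10}))s^\tau_{a'}$.
- A small column $l<k$ contributes $((Z_l^{\tau+1}-Z_l^\tau)u_k^\tau)_i$. This is where the column-by-column order is used.

Thus $(c+D)s=-g$ becomes

$$(Ms^\tau)_a=-G_a(U^\tau)-\sum_{l<k,\ l\text{ small}}\big((Z_l^{\tau+1}-Z_l^\tau)\bar u_k\big)_i+O(\eta^9z_\tau).$$

On summing over $\tau_1\le\tau<\tau_2$, the middle term telescopes to $O(\eta^{60})$. With $M$ acting on the large columns of $\Delta$, we obtain

$$(M\Delta)_a=-\sum_\tau G_a(U^\tau)+O(\eta^{20}),\qquad a\in S. \tag{15}$$

*Step 4: the net displacement.* Let $N$ be the orthogonal projection of $\Delta$ onto the subspace

$$\{N:\ N=0\text{ off }S,\quad R^*N=0\text{ off }P\}.$$

By (11), $\Delta$ satisfies these linear equations up to $O(\eta^{30})$. There are only finitely many pairs $(S,P)$, so $N=\Delta+O(\eta^{30})$. In particular, $N=O(\eta^{10})$.

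By (12), $\langle R^*N,U^\tau\rangle=0$ and $\langle R^*N,N\rangle=0$. Moreover,

$$N(U^\tau)^T+U^\tau N^T=\Delta\bar U^T+\bar U\Delta^T+O(\eta^{20})=Y^{\tau_2}-Y^{\tau_1}+O(\eta^{20})=O(\eta^{20}).$$

It follows from (9) that

$$\langle N,G(U^\tau)\rangle=\tfrac12\big\langle Y^\tau,\ N(U^\tau)^T+U^\tau N^T\big\rangle=O(\eta^{20}z_\tau).$$

Taking the inner product of (15) with $N$ now gives $\langle N,MN\rangle=O(\eta^{30})$.

On the other hand, (A.2) gives $\langle N,HN\rangle\ge\langle N,(R^*+Y^{\tau_1})N\rangle\ge-C\eta^{60}\|N\|^2$. Also $M_{aa}-H_{aa}/2\ge c/2\ge\eta^2/8$. Hence

$$\langle N,MN\rangle=\sum_a\big(M_{aa}-\tfrac12H_{aa}\big)N_a^2+\tfrac12\langle N,HN\rangle\ge\tfrac19\eta^2\|N\|^2.$$

Therefore $N=O(\eta^{14})$ and $\Delta=O(\eta^{14})$.

Adding $O(\eta^{-11})$ such displacements gives $\|U^\tau-U^{\tau_0}\|=O(\eta^3)$ on $T$. One further sweep in either direction adds only $O(\eta^{30})$. By maximality, $T=[t,2t]$ for large $t$. The diameter is therefore at most $2\eta^2\le2t^{-2b}$. ∎

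Away from zero columns, the classical argument of [10, 11] is available, and (B.2) determines its exponent.

**Theorem 5.** *Let $A$ be symmetric, and suppose that CASNMF has a limit point $U^*$ with no zero column. Then $U^t\to U^*$. If also $A\notin\mathcal E$, then $\|U^t-U^*\|=O(\lambda^t)$ for some $\lambda<1$.*

PROOF. We may assume that all $F_t$ are positive. Let $\pi(U)$ be the norm of the restriction of $G(U)$ to the support of $U$. Near $U^*$, $c$ is bounded below and $c+D$ is bounded above. An entry that is positive after its update has $|g|=(c+D)|s|$. So, for large $t$ with $U^t$ in a small ball around $U^*$,

$$\ell_t^2\le C(F_t-F_{t+1}),\qquad\pi(U^t)\le C\ell_{t-1}. \tag{16}$$

The Łojasiewicz inequality states that an analytic function $\phi$ satisfies $|\phi(x)-\phi(x^*)|^\vartheta\le C\|\nabla\phi(x)\|$ near $x^*$, for some $\vartheta\in[1/2,1)$; see [10]. Apply it to $f$ on each of the finitely many coordinate subspaces containing $U^*$. After shrinking the ball, this gives $F_t^\vartheta\le C\pi(U^t)$. By concavity of $x^{1-\vartheta}$ and (16),

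$$\ell_t^2\le C\ell_{t-1}(F_t^{1-\vartheta}-F_{t+1}^{1-\vartheta}),\qquad\text{hence}\qquad 2\ell_t\le\ell_{t-1}+C(F_t^{1-\vartheta}-F_{t+1}^{1-\vartheta}).$$

The path length from time $t_0$ until the first exit from the ball is thus at most $\ell_{t_0-1}+CF_{t_0}^{1-\vartheta}$. If $t_0$ is large and $U^{t_0}$ is close to $U^*$, there is no exit. The length is then finite, and $U^t\to U^*$.

Let $A\notin\mathcal E$, $R^*=R(U^*)$ and $Y=UU^T-U^*(U^*)^T$. Near $U^*$, (B.2) gives $\|Y\|\le C\,\Gamma(U)\le C\pi(U)$. Since $\langle R^*U^*,U^*\rangle=0$,

$$f(U)-f(U^*)=\tfrac12\|Y\|^2+\langle R^*U,U\rangle.$$

Let $S$ be the support of $U$. The map $Q_S:N\mapsto(R^*N)|_S$ is self-adjoint on matrices supported in $S$. Its spectral decomposition gives

$$|\langle R^*U,U\rangle|=|\langle Q_SU,U\rangle|\le C\|Q_SU\|^2\le C(\pi(U)+\|Y\|)^2.$$

Thus $F_{t+1}\le C\pi(U^{t+1})^2\le C(F_t-F_{t+1})$ by (16). So $F_t$ and $\ell_t$ decay geometrically. ∎

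**Remark 1.** If $A\ge0$ is irreducible and $r\le2$, then CASNMF always converges. Indeed, a stationary point with a single nonzero column $w$ satisfies $Aw=\|w\|^2w$. By the Perron–Frobenius theorem, only finitely many stationary points have a zero column. Either Theorem 5 applies, or $\Omega$ is finite and connected.

**Remark 2.** Suppose that rule (4) is used at every update with $c$ replaced by $\max(c,c_0)$, for a fixed $c_0>0$. The descent estimate of Lemma 1 gives $\delta\ge c_0s^2$, so (16) holds everywhere. The proof of Theorem 5 then gives convergence from every initial value for every $A$, with a linear rate for $A\notin\mathcal E$. The limit is a fixed point of this continuous update, and hence is stationary.

## 4. A non-convergent example

Cycling and spiralling are known for descent methods on specially designed non-analytic functions [10, 13]. Here the objective is the polynomial (1), and the spiral is driven by a vanishing column. We write $x\asymp y$ if $x/y$ lies between two positive constants.

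**Theorem 6.** *There are a symmetric $6\times6$ matrix $A$ with positive entries and a nonempty open set of positive initial values in $\mathbb R^{6\times3}$ for which column-by-column CASNMF has the following properties.*

*(a) Its limit points form a circle, and none of them is a local minimum.*

*(b) Neither $U^t$ nor $U^t(U^t)^T$ converges.*

*(c) $f(U^t)-f_\infty\asymp1/t$ and $\operatorname{res}(U^t)\asymp t^{-1/2}$.*

By Remark 1, $r=3$ is the smallest rank at which convergence can fail for a positive matrix.

PROOF. *Step 1: the matrix.* We choose, in this order, a small $\sigma>0$, a number $\gamma\in[3,4)$ close to $4$, and a small $\mu>0$. Put

$$a=\frac{\sigma}{3-\sigma},\qquad w=3\sigma+\frac{\sigma^2}3,\qquad\nu=\frac{3\sigma}2-\frac{\sigma^2}{12},$$

$$W_0=\begin{pmatrix}1&1\\1&1\\1&1\\1&1\\1&0\\0&4\end{pmatrix},\qquad
K=\begin{pmatrix}-a/3&-a/3&-a/3&a&0&0\\-a/3&-a/3&-a/3&a&0&0\\-a/3&-a/3&-a/3&a&0&0\\a&a&a&-3a-w&w&w\\0&0&0&w&-w&-\nu\\0&0&0&w&-\nu&-w\end{pmatrix}.$$

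Let $\Lambda=\operatorname{diag}(1,1,1,1,1,4)$, $R_0=\gamma\Lambda^{-1}K\Lambda^{-1}$ and $\bar v=(\sigma,\sigma,\sigma,3,2,8)^T$. Direct multiplication shows that $R_0W_0$ is positive at $(6,1)$ and $(5,2)$ and zero elsewhere, and that

$$\bar v_i(R_0\bar v)_i=\gamma\sigma^2,\qquad i=1,\dots,6. \tag{17}$$

The eigenvalues of $W_0^TW_0$ are $4$ and $21$. A unit eigenvector for $4$ is $\alpha=(4,-1)^T/\sqrt{17}$. Put

$$q=W_0\alpha=\frac{(3,3,3,3,4,-4)^T}{\sqrt{17}},\qquad\chi=q^T\bar v=\frac{9\sigma-15}{\sqrt{17}}\ne0.$$

Let $E$ be the plane $\{x_1+x_2+x_3=0,\ x_4=x_5=x_6=0\}$, with orthogonal projector $\Pi$. Then $\Pi R_0$, $\Pi W_0$ and $\Pi\bar v$ vanish. Let $e=e(\theta)$ run through the unit circle of $E$ at unit speed, and let $e'=de/d\theta$. Define

$$A=W_0W_0^T-R_0+\tfrac{\mu^2}4qq^T+(4+\mu^2)\Pi,\qquad W(\theta)=W_0+\mu e\alpha^T.$$

The entries of $W_0W_0^T+4\Pi$ are positive, except for zeros at $(5,6)$ and $(6,5)$. At these positions $-R_0$ equals $\gamma\nu/4>0$. Since $R_0=O(\sigma)$, the matrix $A$ is positive. We also have

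$$R_\theta:=W(\theta)W(\theta)^T-A=R_0-4\Pi+\mu(qe^T+eq^T)-\mu^2\big(\tfrac14qq^T+e'e'^T\big), \tag{18}$$

and $R_\theta W(\theta)=R_0W_0$. Thus the matrices $W(\theta)$ form a circle of stationary points for $r=2$, with a common objective value $f_*$.

Let $\mathcal F$ be the space of $6\times2$ matrices vanishing at $(6,1)$ and $(5,2)$. Appendix A verifies two properties.

- **(P1)** The Hessian $H(\theta)$ of $f/2$ on $\mathcal F$ at $W(\theta)$ is positive semidefinite. Its kernel is spanned by the tangent $N(\theta)=e'\alpha^T$.
- **(P2)** The symmetric matrix $J=I+\operatorname{diag}(\bar v)(R_0-4\Pi)\operatorname{diag}(\bar v)/(\gamma\sigma^2)$ satisfies $J\mathbf 1=2\cdot\mathbf 1$ and is negative definite on $\mathbf 1^\perp$. On $E$ it acts as multiplication by $-\kappa$, where $\kappa=4/\gamma-1>0$.

*Step 2: coordinates.* From now on, constants in $O(\cdot)$ are independent of $\mu$, while those in $O_\mu(\cdot)$ and $\asymp$ may depend on it.

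Form $M(\theta)$ from $H(\theta)$ as in (14). It is smooth in $\theta$, because $p+u^2$ is near $-5/3$ in rows 1–3 and near $1$ or $16$ at the other positions of $\mathcal F$. Since $HN=0$,

$$\langle N,MN\rangle=\sum_j\big(M_{jj}-\tfrac12H_{jj}\big)N_j^2=m_0+O(\mu),\qquad m_0=\frac12\Big(\frac{100}{17}+\frac{5+\gamma a}3\Big).$$

By the implicit function theorem, the equation $\langle N(\theta),M(\theta)(W-W(\theta))\rangle=0$ defines a smooth angle $\theta$ for $W\in\mathcal F$ near the circle. On the circle its differential is

$$d\theta=\frac{\langle N,M\,dW\rangle}{\mu\langle N,MN\rangle}. \tag{19}$$

By (P1), the function $\psi(W)=\sqrt{f(W)-f_*}$ and the norm of the gradient of $f$ on $\mathcal F$ are both comparable to the distance from the circle. In particular, $\psi$ is Lipschitz near the circle.

Write $U=[W,v]$, with

$$v_i=\rho\,\bar v_i\exp\Big(\frac{\mu\chi}{\gamma\sigma}\zeta_i\Big),\qquad\rho>0,\quad\zeta\perp\mathbf 1,$$

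and put

$$h=\frac{2\|v\|^4}{\gamma\sigma^2\rho^2},\qquad\omega=\frac{\sigma^2\chi^2}{2m_0\|\bar v\|^4}.$$

As $\gamma\to4$, we have $\kappa\to0$, while $\omega$ stays bounded below by a positive number. Fix $\gamma$ so that $\kappa^2<\omega$.

*Step 3: one sweep.* Suppose that $W\in\mathcal F$ is near the circle, $\psi(W)=O_\mu(\rho^2)$, $\zeta$ is bounded and $\rho$ is small. Then $h\asymp\rho^2$.

The two zero entries of $W$ stay zero, since their gradients are positive. At its other entries, $g$, $d$ and $s$ are $O_\mu(\rho^2)$. On these entries, rule (4) gives

$$M(W^+-W)=-H(W-W(\theta))-vv^TW(\theta)+O_\mu(\rho^4).$$

We have $e'^Tv=\rho\,(\mu\chi\gamma^{-1}e'^T\zeta+O(\mu^2))$ and $v^TW(\theta)\alpha=\rho\,(\chi+O(\mu))$. Taking the inner product with $N$ and using (19) yields

$$\theta^+-\theta=-h\big[\omega\,e'^T\zeta+O(\mu)+O_\mu(\rho^2)\big]. \tag{20}$$

At the update of $v_i$, we have $g=(R_\theta v)_i+O_\mu(\rho^3)$. By (17) and (18),

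$$v_ig=\gamma\sigma^2\rho^2\Big[1+\frac{\mu\chi}{\gamma\sigma}(J\zeta+e)_i+O(\mu^2)+O_\mu(\rho^2)\Big].$$

Thus $g\asymp\rho$ and $d\asymp1/\rho$, so $c+D=\frac12d^2(1+O_\mu(\rho^2))$. The step is $-2c^2g^{-1}(1+O_\mu(\rho^2))$. It is of order $\rho^3$, which justifies the estimate for $g$ successively for $i=1,\dots,6$. Hence

$$\log v_i^+-\log v_i=-h\Big[1-\frac{\mu\chi}{\gamma\sigma}(J\zeta+e)_i+O(\mu^2)+O_\mu(\rho^2)\Big].$$

Since $J\zeta+e\perp\mathbf 1$, we obtain

$$\log\rho^+-\log\rho=-h\big[1+O(\mu^2)+O_\mu(\rho^2)\big], \tag{21}$$

$$\zeta^+-\zeta=h\big[J\zeta+e+O(\mu)+O_\mu(\rho^2)\big]. \tag{22}$$

Now use the rotating coordinates $\xi=(x,y,\zeta_0)$, where $x=e^T\zeta$, $y=e'^T\zeta$ and $\zeta_0=(I-\Pi)\zeta$. Equations (20) and (22) become

$$\xi^+=\xi+h\big[V(\xi)+O(\mu)+O_\mu(\rho^2)\big],\qquad V(\xi)=(1-\kappa x-\omega y^2,\ -\kappa y+\omega xy,\ J\zeta_0). \tag{23}$$

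*Step 4: an invariant region.* The field $V$ does not depend on $\mu$. It vanishes at

$$\xi_*=(x_*,y_*,0),\qquad x_*=\frac\kappa\omega,\qquad y_*=-\frac{\sqrt{\omega-\kappa^2}}\omega<0.$$

The $(x,y)$ block of its Jacobian at $\xi_*$ has trace $-\kappa<0$ and determinant $2\omega^2y_*^2>0$. By (P2), all eigenvalues of the Jacobian have negative real part. Lyapunov's theorem provides an inner product norm $|\cdot|_*$ and constants $r_0,c_1>0$ such that

$$|\xi+hV(\xi)-\xi_*|_*\le(1-c_1h)|\xi-\xi_*|_*$$

for $|\xi-\xi_*|_*<r_0$ and small $h$. Take $r_0$ small enough that $y<y_*/2$ in this ball. Then fix $\mu$ so small that the $O(\mu)$ term in (23) has norm below $c_1r_0/2$, that in (20) has modulus below $\omega|y_*|/4$, and the $O(\mu^2)$ term in (21) has modulus below $1/2$.

When $v=0$, a sweep of $W$ near the circle decreases $f$ by at least a constant times $\|W^+-W\|^2$. The gradient of $f$ on $\mathcal F$ is $O_\mu(\|W^+-W\|)$. Hence this sweep contracts $\psi$ by a factor $\lambda_0<1$. The presence of $v$ replaces $A$ by $A-vv^T$ in a locally Lipschitz update. Therefore

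$$\psi(W^+)\le\lambda_0\psi(W)+C_1\rho^2.$$

Put $C_2=2C_1/(1-\lambda_0)$. Let $\mathcal D$ be the set of matrices $[W,v]$, with $W\in\mathcal F$ near the circle, such that

$$0<\rho<\rho_0,\qquad\psi(W)<C_2\rho^2,\qquad|\xi-\xi_*|_*<r_0.$$

For small $\rho_0$, (21) gives $\frac{1+\lambda_0}2\rho^2\le(\rho^+)^2<\rho^2$ on $\mathcal D$. The first two conditions are therefore preserved by a sweep. The third is preserved by (23). So $\mathcal D$ is invariant.

The set $\mathcal D$ is nonempty and open in $\mathcal F\times\mathbb R^6$. Near any of its points, the sweep is continuous and sets the entries $(6,1)$ and $(5,2)$ to zero. Hence a nonempty open set of positive matrices enters $\mathcal D$ after one sweep.

*Step 5: conclusion.* In $\mathcal D$, (21) gives $(\rho^+)^{-2}-\rho^{-2}\asymp1$. Thus $\rho_t^2\asymp1/t$, and (20) gives $\theta_{t+1}-\theta_t\asymp1/t$. The angle tends to infinity with increments tending to zero. The limit set is therefore the whole circle $\{[W(\theta),0]\}$.

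By (18), $UU^T$ is not constant on this circle, which proves (b). Since $(R_\theta)_{11}<0$, (A.1) shows that a small increase of the entry $(1,3)$ lowers $f$ at each limit point. This proves (a). Finally,

$$f(U)-f_*=\psi(W)^2+v^T(WW^T-A)v+\tfrac12\|v\|^4\asymp\rho^2.$$

The entries of $\min(U,G(U))$ have order $\rho$ in the third column and are $O_\mu(\rho^2)$ in the others. This proves (c). ∎

## 5. Conclusions

The convergence theorem of [1] assumes that the CASNMF iterates converge. Without that assumption, all limit points are still stationary, and the objective gap is $O(1/t)$, which is the exact worst-case order. For column-by-column updates, the assumption holds from every initial value for all matrices outside a proper algebraic set. It fails for a positive $6\times6$ matrix with $r=3$.

Matrices with prescribed zero entries, such as adjacency matrices, form a null set themselves and may lie in $\mathcal E$. Theorem 3 and the convergence statement of Theorem 5 apply to them. Whether Theorem 4 extends to generic weights on a fixed graph, or to other update orders, is left for future work.

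## Appendix A.

This appendix gives two expansions of $f$ and verifies (P1) and (P2).

Adding $s$ to the entry $(i,k)$ adds $s(\mathbf e_iu_k^T+u_k\mathbf e_i^T)+s^2\mathbf e_i\mathbf e_i^T$ to $R(U)$, where $\mathbf e_i$ is the $i$-th coordinate vector. The change in $f$ is therefore

$$2gs+\big(c+p+u^2+2us+s^2/2\big)s^2. \tag{A.1}$$

Expanding $f(U+N)$ to second order shows that the Hessian $H$ of $f/2$ satisfies

$$\langle N,HN\rangle=\langle N,R(U)N\rangle+\tfrac12\|NU^T+UN^T\|^2. \tag{A.2}$$

*Proof of (P1).* Write an arbitrary $N\in\mathcal F$ as $N_0+ex^T+e'y^T$, with $N_0\in\mathcal F$, $\Pi N_0=0$ and $x,y\in\mathbb R^2$. Let $(x_1,x_2)$ and $(y_1,y_2)$ be coordinates in the orthonormal eigenbasis of $W_0^TW_0$ that starts with $\alpha$. Put

$$B=N_0W_0^T+W_0N_0^T,\qquad\hat q=q/2,\qquad j=q^TN_0\alpha=\tfrac12\hat q^TB\hat q.$$

Here $\hat q$ is a unit vector. By (18), the two terms of (A.2) at $W(\theta)$ are

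$$\langle N_0,R_0N_0\rangle-4\|x\|^2-(4+\mu^2)\|y\|^2+2\mu q^TN_0x-\tfrac{\mu^2}4\|N_0^Tq\|^2$$

and

$$\tfrac12\|B\|^2+\|\mu N_0\alpha+W_0x\|^2+\|W_0y\|^2+2\mu^2x_1^2+\mu^2y_1^2.$$

Their sum is

$$Q(N_0)+\langle N_0,R_0N_0\rangle+2(\mu x_1+j)^2+17x_2^2+(17-\mu^2)y_2^2+O(\mu)(\|N_0\|^2+x_2^2), \tag{A.3}$$

where $Q(N_0)=\frac12\big(\|B\|^2-(\hat q^TB\hat q)^2\big)\ge0$.

If $Q(N_0)=0$, then $B$ is a multiple of $qq^T$. But $B_{56}=0$ and $q_5q_6\ne0$, so $B=0$. The entries $B_{55}$ and $B_{66}$ then show that rows 5 and 6 of $N_0$ vanish. The entries $B_{i5}$ and $B_{i6}$ show that its other rows vanish.

Thus $Q$ is positive definite, and it does not depend on the parameters. Also $R_0=O(\sigma)$ uniformly for $\gamma\in[3,4]$. For small $\sigma$ and $\mu$, (A.3) is therefore nonnegative and vanishes exactly when $N$ is a multiple of $e'\alpha^T$. ∎

*Proof of (P2).* Equation (17) gives $J\mathbf 1=2\cdot\mathbf 1$. On $E$, the matrix $J$ acts as $1-4/\gamma$. The vector $(0,0,0,0,1,-1)^T$ has eigenvalue $-6/\sigma-2/3$.

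The orthogonal complement of $E$ and this vector consists of the vectors $(x,x,x,y,z,z)^T$. On it, $2I-J$ acts by

$$(x,y,z)\mapsto\big(\beta(x-y),\ 3\beta(y-x)+2L(y-z),\ L(z-y)\big),\qquad\beta=\frac3{3-\sigma},\quad L=\frac{18}\sigma+2.$$

The two nonzero eigenvalues of this map are the roots of $\lambda^2-(4\beta+3L)\lambda+6\beta L$. They are real, and their sum exceeds $4$. At $\lambda=2$ the polynomial equals $4+(84+12\sigma)/(3-\sigma)>0$. Both roots therefore exceed $2$, so the corresponding eigenvalues of $J$ are negative. ∎

## Appendix B.

This appendix proves the two inequalities used in Section 3. The first is a coordinatewise form of the Bochnak–Łojasiewicz inequality [14]. The proof of the second follows the idea of generic regularity in stratification theory [15].

We use the standard facts that semialgebraic sets are closed under quantifier elimination and admit semialgebraic choice and analytic curve selection [16]. We also use the following consequence of Puiseux's theorem with parameters [17]. If $\phi$ is a bounded semialgebraic map on $(0,1)\times O$, with $O$ nonempty and open, then there are an integer $N\ge1$, a number $\tau_0>0$ and an open ball $O'\subseteq O$ such that $\phi(\tau^N,A)$ extends analytically from $(0,\tau_0)\times O'$ to $(-\tau_0,\tau_0)\times O'$.

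**Theorem.** *(a) For every symmetric $A$ and every $U^*$, there is a constant $C$ such that, for $U$ near $U^*$,*

$$|f(U)-f(U^*)|\le C\,\Gamma(U). \tag{B.1}$$

*(b) There is a proper algebraic set $\mathcal E=\mathcal E_{n,r}$ of symmetric matrices with the following property. If $A\notin\mathcal E$ and $\Gamma(U^*)=0$, there is a constant $C$ such that, for $U$ near $U^*$,*

$$\|UU^T-U^*(U^*)^T\|\le C\,\Gamma(U). \tag{B.2}$$

Proof. (a) Every function $u(\tau)$ analytic at $0$ satisfies $|\tau u'(\tau)|\le C|u(\tau)|$ for small $\tau$. If $u(0)=0$, it also satisfies $|u(\tau)|\le2|\tau u'(\tau)|$. Along any analytic curve $U(\tau)$, it follows that

$$|f(U(\tau))-f(U(0))|\le4\sum_{i,k}|G_{ik}(U(\tau))|\,|\tau u_{ik}'(\tau)|\le C\,\Gamma(U(\tau)). \tag{B.3}$$

If (B.1) failed, then $(U^*,0)$ would lie in the closure of the semialgebraic set

$$\{(U,\eta):\ \Gamma(U)<\eta\,|f(U)-f(U^*)|\}.$$

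Curve selection would give an analytic curve starting at $(U^*,0)$ and lying in this set for $\tau>0$. This contradicts (B.3).

(b) The matrices for which the property fails form a semialgebraic set. A semialgebraic set with empty interior lies in a proper algebraic set. So suppose that this set contains an open ball $O$.

Semialgebraic choice gives maps $U_0(A)$ and $U(\tau,A)$, for $A\in O$ and $0<\tau<1$, such that

$$\Gamma_A(U_0)=0,\qquad\|U-U_0\|<\tau,\qquad\Gamma_A(U)<\tau\|Y\|,\qquad\text{where } Y=UU^T-U_0U_0^T.$$

The subscript records the dependence on $A$. Shrink $O$ so that $U_0$ is bounded, and apply Puiseux's theorem with parameters. We may then assume that $U(\tau,A)$ is analytic across $\tau=0$, that $U(0,A)=U_0(A)$, and that

$$\Gamma_A(U)<\tau^N\|Y\|\qquad(\tau>0). \tag{B.4}$$

Put $\phi(\tau,A)=f_A(U(\tau,A))-f_A(U_0(A))$. Each of the functions $\phi$ and $u_{ik}$ is either identically zero or of the form $\tau^j\varphi(\tau,A)$, with $\varphi$ analytic and $\varphi(0,\cdot)\not\equiv0$. Fix $A\in O$ at which all these finitely many leading coefficients are nonzero. At this $A$, for every symmetric direction $B$ of norm one and all small $\tau\ge0$,

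$$|\partial_Bu_{ik}|\le C|u_{ik}|,\qquad|\partial_B\phi|\le C|\phi|. \tag{B.5}$$

The chain rule gives

$$\partial_B\phi=-\langle Y,B\rangle+2\langle G_A(U),\partial_BU\rangle-2\langle G_A(U_0),\partial_BU_0\rangle.$$

By (B.5), the last term is bounded by $C\,\Gamma_A(U_0)=0$, and the middle term is bounded by $C\,\Gamma_A(U)$. By (B.5) and (B.3), the left side is also bounded by $C\,\Gamma_A(U)$. Taking the supremum over $B$ gives $\|Y\|\le C\,\Gamma_A(U)$. This contradicts (B.4) for small $\tau$. ∎
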